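\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\b#1{{\mathbf{#1}}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\HT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}

\title{\bf A Short Convergence Proof for Online CP/PARAFAC Decomposition via Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rambhatla, Li and Haupt showed that their online algorithm \texttt{TensorNOODL} recovers, at a linear rate, the CP factors of a stream of $3$-way tensors with one incoherent factor and two sparse factors. Their proof has twelve lemmas, nine of which come from an earlier analysis of dictionary learning. We give a self-contained proof with four short lemmas. The main observation is that a very weak bound on the spectral norm of the dictionary estimate is enough. This bound makes each sparse coding problem diagonally dominant, and column-wise estimates alone keep it in force. The only concentration tools needed are a scalar Chernoff bound and one application of the vector Bernstein inequality. The algorithm, initialization radius, sparsity, sample size and rates are those of the original theorem. Its printed statement is imprecise in four places; we make these precise, and show by examples that the literal readings are false.
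\end{abstract}

\section{Introduction}

A Canonical Polyadic (CP), or PARAFAC, decomposition writes a tensor as a sum of outer products. In the online model of Rambhatla, Li and Haupt \cite{RLH20}, round $t$ supplies a fresh tensor
\begin{equation}\label{eq:cp}
\underline{\b{Z}}^{(t)}=\textstyle\sum_{i=1}^m \b{A}^*_i\circ\b{B}^{*(t)}_i\circ\b{C}^{*(t)}_i\in\RR^{n\times J\times K}.
\end{equation}
The factor $\b{A}^*$ is incoherent and common to all rounds, whereas $\b{B}^{*(t)}$ and $\b{C}^{*(t)}$ are sparse and random. \texttt{TensorNOODL} treats $\b{A}^*$ as a dictionary. It codes the fibers by iterative hard thresholding (IHT), extracts the sparse factors by singular value decompositions, and takes a gradient step on the dictionary. Theorem~1 of \cite{RLH20} says that all three estimates converge geometrically from a start within $\cO^*(1/\log n)$ of $\b{A}^*$.

\paragraph{The Difficulty.} A fiber may involve almost $\sqrt n$ columns of the dictionary, each known only to accuracy $1/\log n$. Worst-case coherence bounds for the estimate are therefore too weak, and its spectral norm must be tracked as well. The original argument does so by expanding the IHT iterates and proving concentration for the whole gradient matrix.

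\subsection{Overview of the results}

Let $s$ be the expected number of columns in a fiber, and $\b{A}$ the current estimate. We ask only that $\|\b{A}\|$ be a small multiple of $\sqrt m/s$. This scale is useful for two reasons.

First, a row of the Gram matrix has $\ell_1$ norm at most $\sqrt m\|\b{A}\|$, and a random support sees a fraction $s/m$ of that row. The Gram matrix on the support is thus diagonally dominant. IHT then keeps the true support and converges to the least-squares solution.

Second, the bound tolerates an error of order $1/s$ in every column, even if these errors add up with no cancellation. A batch of $ms^2$ samples gives this accuracy. So one estimate for a single column of the gradient yields both the contraction and the spectral bound.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{A short, complete proof.} We use no lemma of \cite{RLH20} or \cite{RLH19}, and no other result on dictionary learning; see Table~\ref{tab:compare}.
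\item \textbf{Explicit and weaker conditions.} We give explicit ranges for the step sizes and thresholds. Sub-exponential values suffice, and the conditions $m=\cO(n)$ and $\mu=\cO(\log n)$ are not needed for Theorem~\ref{thm:main}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{What each proof uses.}\label{tab:compare}
\begin{tabular}{l|p{6cm}|p{5.2cm}}
\hline
\textbf{Step}&\textbf{Original proof \cite{RLH20,RLH19}}&\textbf{This proof}\\\hline
Sparse coding&Tail bounds over the values; unrolled expression for the IHT iterates&One Chernoff bound; an $\ell_\infty$ contraction\\\hline
Column error&Expansion of the expected gradient; Hanson--Wright and vector Bernstein inequalities; correlated descent&Mean of a projected residual; vector Bernstein inequality\\\hline
Spectral norm&Matrix concentration; a separate closeness lemma&The column estimate and $\|\cdot\|\le\|\cdot\|_{\rm F}$\\\hline
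Sparse factors&Counts of non-zeros; Davis--Kahan bound&Deterministic rank-one argument\\\hline
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Tensor Factorization.} Earlier guarantees for CP decomposition, such as \cite{AGJ15,SV17,SLLC17}, put the same kind of structure on all three factors. The model \eqref{eq:cp}, the algorithm, and the use of diagonal fibers as independent samples are due to \cite{RLH20}. We know of no other proof of their theorem.

\paragraph{Dictionary Learning.} Arora, Ge, Ma and Moitra \cite{AGMM15} analyzed thresholding at $C/2$ with a sign-based gradient. They paired column-wise closeness with a spectral bound, as we do. \texttt{NOODL} \cite{RLH19} added the IHT steps, and its analysis is the core of the proof in \cite{RLH20}. Tolooshams and Ba \cite{TB22} give a related analysis for soft thresholding.

The closest work in technique is that of Schnass \cite{S18}. Her ITKrM algorithm averages signed least-squares residuals, which is what \texttt{NOODL} does in the limit of many IHT steps. We borrow this view of the update and the column-by-column use of the vector Bernstein inequality. The convergence radius proved there for ITKrM is $\cO(1/\sqrt s)$. Ruetz and Schnass \cite{RS23} reach radius $\cO(1/\log m)$ for two other updates, and also allow a large spectral error. They prove contraction in the spectral norm separately, with a batch size that grows with the target accuracy. Diagonal dominance is a classical tool in sparse recovery \cite{T04}, including for iterative thresholding \cite{M09}. Our addition is the invariant at scale $\sqrt m/s$ and the short induction it permits.

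\paragraph{Notation.} $\b{M}_i$ is column $i$ of $\b{M}$, and $\b{M}_S$ consists of the columns indexed by $S$. The norm $\|\cdot\|$ is Euclidean or spectral. Both $|\cdot|$ and $\sgn$ act entry-wise, with $\sgn(0)=0$. The map $\HT_\tau$ sets to zero the entries of magnitude below $\tau$. All dictionaries have unit columns. The symbol $\cO^*$ means $\cO$ with a small enough constant.

\section{Problem Formulation}

We drop the index $t$ when the round is fixed. By \eqref{eq:cp}, the mode-$1$ fiber at position $(j,k)$ is
\[
\b{y}_{(jk)}=\b{A}^*\b{x}_{(jk)},\qquad \b{x}_{(jk)}=(\b{B}^*_{ji}\b{C}^*_{ki})_{i\in[m]} .
\]
Let $\b{X}^*$ be the matrix with columns $\b{x}_{(jk)}$, and put $L=\min(J,K)$. The $L$ \emph{diagonal} fibers $\b{y}_{(kk)}$ involve disjoint rows of $\b{B}^*$ and of $\b{C}^*$. Under our model they are therefore independent samples of a dictionary learning problem.

\section{Algorithm}

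We recall one round of \texttt{TensorNOODL} \cite{RLH20}, with current estimate $\b{A}=\b{A}^{(t)}$. Here $C$ is a lower bound on the magnitudes of the non-zero coefficients.

\medskip\noindent\textbf{I. Estimate the sparse matrix.} For each fiber $\b{y}$, compute
\begin{equation}\label{eq:iht}
\b{x}^{(0)}=\HT_{C/2}(\b{A}^\top\b{y}),\qquad
\b{x}^{(r+1)}=\HT_{\tau^{(r)}}\big(\b{x}^{(r)}-\eta_x^{(r)}\b{A}^\top(\b{A}\b{x}^{(r)}-\b{y})\big)\quad(0\le r<R).
\end{equation}
The outputs $\hat{\b{x}}=\b{x}^{(R)}$ are the columns of $\hat{\b{X}}$. A zero fiber gives $\hat{\b{x}}=\b{0}$ and can be skipped.

\medskip\noindent\textbf{II. Estimate the sparse factors.} Reshape row $i$ of $\hat{\b{X}}$ into a $J\times K$ matrix $\b{M}^{(i)}$. From its top singular triple $(\sigma,\b{u},\b{v})$, set $\hat{\b{B}}_i=\sqrt\sigma\,\b{u}$ and $\hat{\b{C}}_i=\sqrt\sigma\,\b{v}$.

\medskip\noindent\textbf{III. Update the dictionary.} With $p$ the number of non-zero diagonal fibers, form
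\begin{equation}\label{eq:grad}
\hat{\b{g}}=\tfrac1p\textstyle\sum_{k=1}^L(\b{A}\hat{\b{x}}_{(kk)}-\b{y}_{(kk)})\sgn(\hat{\b{x}}_{(kk)})^\top .
\end{equation}
Normalize the columns of $\b{A}-\eta_A\hat{\b{g}}$ to obtain $\b{A}^{(t+1)}$.

\section{Main Result}\label{sec:main}

\noindent\textbf{Model Assumptions.} Fix constants $C\in(0,1]$, $D>0$, $\kappa>0$, $\omega\in(0,1/2)$ and $h\in(0,C/2]$. Let $\alpha,\beta$ be the densities of the sparse factors, let $\eps_0>0$, and put
\[
q=\alpha\beta,\qquad s=qm,\qquad \eps_t=(1-\omega)^{t/2}\eps_0 .
\]
We order and sign the columns of $\b{A}^*$ to match $\b{A}^{(0)}$, moving the signs into $\b{C}^{*(t)}$. This does not change the model. Below, $c>0$ is a small constant.
\begin{enumerate}[label=\textbf{H.\arabic*},leftmargin=*]
\item\label{h1} $|\langle\b{A}^*_i,\b{A}^*_j\rangle|\le\mu/\sqrt n\le 1/s$ for $i\ne j$, and $\|\b{A}^*\|\le c\sqrt m/s$.
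\item\label{h2} $\max_i\|\b{A}^{(0)}_i-\b{A}^*_i\|\le\eps_0$ and $\|\b{A}^{(0)}\|\le c\sqrt m/s$.
\item\label{h3} All entries of all the matrices $\b{B}^{*(t)},\b{C}^{*(t)}$ are independent. An entry of $\b{B}^{*(t)}$ is non-zero with probability $\alpha$, and is then a copy of a variable $\xi$ with $|\xi|\ge C$, $\EE\xi^2=1$ and $\EE e^{|\xi|/D}\le2$. An entry of $\b{C}^{*(t)}$ is non-zero with probability $\beta$, and is then a uniform sign.
\item\label{h4} $L\ge\kappa ms^2$.
\item\label{h5} $\theta:=\eta_Aq\nu$ lies in $[\omega,2-\omega]$, where $\nu=\EE|\xi|\in[C,1]$.
\item\label{h6} $0<\eta_x^{(r)}\le1$ and $h\eta_x^{(r)}\le\tau^{(r)}\le C/2$. In round $t$, $\sum_{r<R}\eta_x^{(r)}\ge2\log(ms/\eps_t)$.
\end{enumerate}

\begin{theorem}[Main Result]\label{thm:main}
There is $c=c(C,D,\kappa,\omega,h)>0$ with the following property. Assume \ref{h1}--\ref{h6}, let $T\ge1$, and set
\[
\zeta_t^2=5Ds(1-\omega)^{t/2}\eps_0,\qquad \delta_t=6m\exp\big(-c\min\{s,1/\eps_t\}\big).
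\]
With probability at least $1-JK\sum_{t<T}\delta_t$, all of the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $t\le T$ and all $i$, $\ \|\b{A}^{(t)}_i-\b{A}^*_i\|^2\le(1-\omega)^t\eps_0^2$.
\item For all $t<T$, $\ \sgn\hat{\b{X}}^{(t)}=\sgn\b{X}^{*(t)}$, and $(\hat{\b{X}}^{(t)}_{ij}-\b{X}^{*(t)}_{ij})^2\le\zeta_t^2$ for all $i,j$.
\item For all $t<T$ and all $i$, the vectors $\hat{\b{B}}^{(t)}_i$ and $\hat{\b{C}}^{(t)}_i$ have the correct supports, and for some sign $\pi$,
\[
\Big\|\pi\frac{\hat{\b{B}}^{(t)}_i}{\|\hat{\b{B}}^{(t)}_i\|}-\frac{\b{B}^{*(t)}_i}{\|\b{B}^{*(t)}_i\|}\Big\|\le\frac{3\zeta_t^2}{C},\qquad
\Big\|\pi\frac{\hat{\b{C}}^{(t)}_i}{\|\hat{\b{C}}^{(t)}_i\|}-\frac{\b{C}^{*(t)}_i}{\|\b{C}^{*(t)}_i\|}\Big\|\le\frac{3\zeta_t^2}{C}.
\]
\end{enumerate}
Part \textup{(a)} alone holds with probability at least $1-L\sum_{t<T}\delta_t$.
\end{theorem}

\noindent\textbf{Discussion.} We check that this contains Theorem~1 of \cite{RLH20}, whose assumptions are labeled A.1--A.6. Those assumptions give
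\[
\|\b{A}^{(0)}\|\le3\|\b{A}^*\|=\cO(\sqrt{m/n}),\qquad \eps_0=\cO^*(1/\log n),\qquad \Omega(\log L)\le s\le\cO\big(\sqrt n/(\mu\log n)\big).
\]
The ratio $s/\sqrt n$ is small: this follows from the last bound when $\mu=\Omega(1)$, and A.6 asks for it in any case. Hence \ref{h1} and \ref{h2} hold. The sub-Gaussian model A.3 is a case of \ref{h3}, and \ref{h4} is the hypothesis $L=\Omega(ms^2)$. For A.5, any $\eta_A=am/s$ with constant $a\in(0,2)$ meets \ref{h5} for some $\omega$. For A.6, any constant threshold up to $C/2$ and any step size up to $1$ are allowed. Remark~\ref{rem:adaptive} covers the error-dependent threshold used in the appendix of \cite{RLH20}.

Parts (a) and (b) have the original rates, and (c) implies the original bound $\cO(\zeta^2/(\alpha\beta))$. For $\eps_0\le c$, summing a geometric series gives
\[
\textstyle\sum_{t<T}\delta_t=\cO(m)\big(Te^{-cs}+e^{-c/\eps_0}\big).
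\]
Both exponentials also occur in the failure probability $\delta_{\rm alg}$ of \cite{RLH20}. In that setting $m=\Theta(n)$ and $L=\Omega(n)$. Suitable constants in A.2 and A.4 therefore make our failure probability smaller than any prescribed power of $1/n$, for $J,K,T$ polynomial in $n$. For larger sizes, $\log(JKT)$ takes the place of $\log n$.

The statement above fixes four conventions that the printed one leaves loose. Appendix~\ref{app:examples} shows that in each case the literal reading is false.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The initial error is the maximum over all columns, not the error of column $i$ alone.
\item $R$ depends on the target accuracy, as Section~3 of \cite{RLH20} prescribes. With constant steps, $R=\Omega(\log n)$ suffices for any inverse-polynomial accuracy, and $R=\Omega(\log(n/\eps_t))$ suffices in general.
\item The failure probability counts the fibers and rounds for which a claim is made.
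\item The scaling ambiguity is removed by comparing unit vectors, as in the lemma of \cite{RLH20} from which their bound on the sparse factors is taken.
\end{enumerate}

\section{Discussion}

\noindent\textbf{Summary.} The dictionaries with small column error and spectral norm a small multiple of $\sqrt m/s$ form a region that \texttt{TensorNOODL} preserves with high probability. Inside it, sparse coding reduces to least squares and the column error contracts.

\medskip\noindent\textbf{Limitations and Future Work.} Like the original, our argument needs a good start and fresh samples, and its update uses only the diagonal fibers. Diagonal dominance limits it to $s=\cO(\sqrt n)$. Using all $JK$ fibers might relax \ref{h4}, but would require handling their dependence.

\appendix
\section*{Navigating the Appendices}
Appendix~\ref{app:notation} sets up a single round. Appendix~\ref{app:main} states the four lemmas and deduces the theorem, and Appendix~\ref{app:lemmas} proves them. Appendix~\ref{app:add} records the standard results we quote and the counterexamples mentioned in Section~\ref{sec:main}.

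\section{Summary of Notation}\label{app:notation}

Fix a round $t<T$ and write
\[
\b{A}=\b{A}^{(t)},\qquad \b{E}=\b{A}-\b{A}^*,\qquad \eps=\eps_t,\qquad \ell=c\min\{s,1/\eps\},\qquad \Lambda=\sqrt{cm}/s .
\]
A generic fiber is $\b{y}=\b{A}^*\b{x}=\b{A}\b{x}-\b{E}\b{x}$. By \ref{h3}, the entries $x_j$ are independent and symmetric. Each is non-zero with probability $q$, and its magnitude is then distributed as $|\xi|$. We write $S$ for the support of $\b{x}$, and $\b{P}_S$ for the orthogonal projection onto the range of $\b{A}_S$. Also $\b{\Pi}_i=\b{I}-\b{A}_i\b{A}_i^\top$.

We take $c\le\min\{1,\kappa\}$. Constants hidden in $\cO(\cdot)$ depend only on $C,D,\kappa$, and \emph{not} on $c$. We may assume $L\delta_t<1$, since otherwise the theorem claims nothing. Then $\ell\ge1$, so
\begin{equation}\label{eq:basic}
\eps\le c,\qquad s\ge1/c,\qquad qL\ge\kappa s^3\ge\ell,\qquad \eps\ell/s=c\min\{\eps,1/s\}.
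\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove by induction on $t$ the invariant
\begin{equation}\label{eq:inv}
\max_i\|\b{E}_i\|\le\eps,\qquad\|\b{A}\|\le\Lambda .
\end{equation}
It holds at $t=0$ by \ref{h2}. Condition on the earlier rounds and suppose that it holds in round $t$. The new tensor is independent of $\b{A}$. Lemmas~\ref{lem:good}, \ref{lem:iht} and \ref{lem:grad} assume \eqref{eq:inv}.

\paragraph{Estimating the sparse matrix.} A single event controls this stage.

\begin{definition}
Let $\b{W}=|\b{A}^\top\b{A}-\b{I}|+|\b{A}^\top\b{E}|$. A coefficient vector $\b{x}$, or its fiber, is \emph{good} if
\[
0<\|\b{x}\|_1\le2Ds\qquad\text{and}\qquad\big\|\b{W}|\b{x}|\big\|_\infty\le h/2 .
\]
\end{definition}
Goodness depends only on $|\b{x}|$, so it leaves the signs uniformly random.

\begin{lemma}[Most fibers are good]\label{lem:good}
A fiber is good with probability at least $1-(m+2)e^{-\ell}$.
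\end{lemma}

\begin{lemma}[IHT solves least squares]\label{lem:iht}
If $\b{x}$ is good, then $\sgn\hat{\b{x}}=\sgn\b{x}$, $\ \b{P}_S\preceq2\b{A}_S\b{A}_S^\top$, and
\[
\|\hat{\b{x}}-\b{x}\|_\infty\le\min\{1,5Ds\eps\},\qquad
\|(\b{A}\hat{\b{x}}-\b{y})-(\b{I}-\b{P}_S)\b{E}\b{x}\|\le2D\eps/m .
\]
\end{lemma}
Since $\zeta_t^2=5Ds\eps$ and $\min\{1,\zeta_t^2\}\le\zeta_t$, part (b) holds in round $t$ if all fibers are good.

\paragraph{Recovering the sparse factors.} This stage is deterministic.

\begin{lemma}[Untangling]\label{lem:svd}
Let $\b{M}^*=\sigma^*\b{u}^*\b{v}^{*\top}$ with $\sigma^*>0$ and unit vectors $\b{u}^*,\b{v}^*$. Suppose that $\sgn\b{M}=\sgn\b{M}^*$ and $|\b{M}-\b{M}^*|\le\gamma|\b{M}^*|$ entry-wise. After a common sign change, the top singular vectors $\b{u},\b{v}$ of $\b{M}$ have the sign patterns of $\b{u}^*,\b{v}^*$, and both $\|\b{u}-\b{u}^*\|$ and $\|\b{v}-\b{v}^*\|$ are at most $3\gamma$.
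\end{lemma}
Take $\b{M}^*=\b{B}^*_i\b{C}^{*\top}_i$. Its $L$ diagonal entries are independent, so it vanishes with probability at most $(1-q)^L\le e^{-\ell}$. Its non-zero entries have magnitude at least $C$. If $\b{M}^*\ne\b{0}$ and all fibers are good, Lemma~\ref{lem:iht} lets us take $\b{M}=\b{M}^{(i)}$ and $\gamma=\zeta_t^2/C$. This gives (c).

\paragraph{Updating the dictionary.} We need one estimate for each column of \eqref{eq:grad}.

\begin{lemma}[The gradient]\label{lem:grad}
Outside an event of probability at most $2me^{-\ell}$, if all diagonal fibers are good, then
\[
\|\hat{\b{g}}_i-q\nu\,\b{\Pi}_i\b{E}_i\|=\cO(q\eps\ell/s)\qquad\text{for all }i .
\]
\end{lemma}
Consider first the ideal update $\tilde{\b{A}}_i=\b{A}_i-\theta\,\b{\Pi}_i\b{E}_i$. As $\b{A}_i$ and $\b{A}^*_i$ are unit vectors, $\langle\b{A}_i,\b{E}_i\rangle=\|\b{E}_i\|^2/2$. Thus
\[
\tilde{\b{A}}=(1-\theta)\b{A}+\theta\b{A}^*+\tfrac\theta2\,\b{A}\operatorname{diag}(\|\b{E}_i\|^2).
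\]
We have $|1-\theta|\le1-\omega$ and $\theta\le2$ by \ref{h5}, and $\|\b{A}^*\|\le\sqrt c\,\Lambda$ by \ref{h1}. Hence
\begin{equation}\label{eq:ideal}
\|\tilde{\b{A}}_i-\b{A}^*_i\|\le(1-\omega+\eps)\eps,\qquad\|\tilde{\b{A}}\|\le(1-\omega+2\sqrt c+\eps^2)\Lambda .
\end{equation}
Because $\b{\Pi}_i\b{E}_i\perp\b{A}_i$, each $\tilde{\b{A}}_i$ has norm at least $1$. Normalizing therefore projects each column onto the unit ball, which cannot increase its distance to $\b{A}^*_i$. It also multiplies $\tilde{\b{A}}$ by a diagonal matrix of norm at most $1$. So both bounds in \eqref{eq:ideal} survive normalization.

Now $\eta_Aq\le2/C$. By Lemma~\ref{lem:grad} and \eqref{eq:basic}, the actual column $\b{A}_i-\eta_A\hat{\b{g}}_i$ lies within $\cO(c)\min\{\eps,1/s\}$ of $\tilde{\b{A}}_i$. This remains true after both are normalized, since
\[
\big\|\b{a}/\|\b{a}\|-\b{a}'/\|\b{a}'\|\big\|\le2\|\b{a}-\b{a}'\|/\|\b{a}\| .
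\]
The two normalized matrices then differ by $\cO(c)\sqrt m/s=\cO(\sqrt c)\Lambda$ in Frobenius norm. Therefore
\[
\|\b{A}^{(t+1)}_i-\b{A}^*_i\|\le(1-\omega+\cO(c))\,\eps,\qquad\|\b{A}^{(t+1)}\|\le(1-\omega+\cO(\sqrt c))\,\Lambda .
\]
For small $c$ these are at most $\sqrt{1-\omega}\,\eps=\eps_{t+1}$ and $\Lambda$. This is \eqref{eq:inv} for round $t+1$.

\paragraph{Collecting the probabilities.} The induction step fails with probability at most $(L(m+2)+2m)e^{-\ell}\le L\delta_t$. If we also require (b) and (c) in round $t$, the bound is $(JK(m+2)+3m)e^{-\ell}\le JK\delta_t$. Summing over the first round in which a failure occurs proves the theorem.\qed

\section{Proof of Intermediate Results}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For every vector $\b{a}$ with non-negative entries,
\begin{equation}\label{eq:chernoff}
\Pr\big[\langle\b{a},|\b{x}|\rangle>D(q\|\b{a}\|_1+\ell\|\b{a}\|_\infty)\big]\le e^{-\ell}.
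\end{equation}
To see this for $\b{a}\neq\b{0}$, scale so that $\|\b{a}\|_\infty=1$. Convexity gives $e^{a_jz}\le1+a_j(e^z-1)$, so $\EE e^{a_j|x_j|/D}\le1+qa_j\le e^{qa_j}$. Multiply over $j$ and apply Markov's inequality.

Let $\b{a}$ be row $i$ of $\b{W}$. Row $i$ of $\b{A}^\top\b{A}-\b{I}$ is $\b{A}_i^\top\b{A}$ with one entry set to zero, so $\|\b{a}\|\le\|\b{A}\|+\|\b{E}\|\le3\Lambda$. Also $|\langle\b{A}_i,\b{A}_j\rangle|\le\mu/\sqrt n+2\eps$ for $j\ne i$, and $|\langle\b{A}_i,\b{E}_j\rangle|\le\eps$ for all $j$. Hence
\[
q\|\b{a}\|_1\le3q\sqrt m\,\Lambda=3\sqrt c,\qquad\ell\|\b{a}\|_\infty\le\ell(1/s+3\eps)\le4c .
\]
Choose $c$ so that $D(3\sqrt c+4c)\le h/2$. By \eqref{eq:chernoff}, each of the $m$ entries of $\b{W}|\b{x}|$ exceeds $h/2$ with probability at most $e^{-\ell}$. Taking $\b{a}=\b{1}$ and using $\ell\le s$ gives $\Pr[\|\b{x}\|_1>2Ds]\le e^{-\ell}$. Finally, $\Pr[\b{x}=\b{0}]=(1-q)^m\le e^{-s}\le e^{-\ell}$.
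\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iht}]
Put $\b{N}=\b{A}^\top\b{A}-\b{I}$ and $\b{b}=\b{A}^\top\b{E}\b{x}$. Since $|x_j|\ge C\ge2h$ on $S$, goodness gives
\begin{equation}\label{eq:dom}
\textstyle\sum_{j\in S}|\b{N}_{ij}|\le\frac14\ \text{ for every }i\in[m],\qquad\|\b{b}\|_\infty\le\min\{h/2,\,2Ds\eps\}.
\end{equation}
By Gershgorin's theorem, the eigenvalues of $\b{G}=\b{A}_S^\top\b{A}_S$ lie in $[3/4,5/4]$. So $\b{P}_S=\b{A}_S\b{G}^{-1}\b{A}_S^\top\preceq2\b{A}_S\b{A}_S^\top$.

\emph{Signs.} We claim that each thresholding in \eqref{eq:iht} is just restriction to $S$, and that $\b{d}=\b{x}^{(r)}-\b{x}$ satisfies $\|\b{d}\|_\infty\le h$. For $r=0$ this holds because the entries of $\b{A}^\top\b{y}-\b{x}=\b{N}\b{x}-\b{b}$ are bounded by those of $\b{W}|\b{x}|$, hence by $h/2\le C/4$. Given the claim for $r$, and with $\eta=\eta_x^{(r)}$, the next vector to be thresholded is
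\[
\b{x}+(1-\eta)\b{d}-\eta(\b{N}\b{d}+\b{b}),\qquad\text{where }\ \|\b{N}\b{d}+\b{b}\|_\infty\le h/4+h/2<h .
\]
Its entries off $S$ have magnitude below $\eta h\le\tau^{(r)}$ and are removed. Its entries on $S$ are within $h\le C/2$ of those of $\b{x}$. They have the right signs and magnitude at least $C/2\ge\tau^{(r)}$, so they are kept. This proves the claim. In particular $\sgn\hat{\b{x}}=\sgn\b{x}$ and $\|\hat{\b{x}}-\b{x}\|_\infty\le h\le1$.

\emph{Values.} Let $\bar{\b{x}}$ minimize $\|\b{A}\b{z}-\b{y}\|$ over vectors $\b{z}$ supported on $S$. Then
\[
\b{A}\bar{\b{x}}-\b{y}=-(\b{I}-\b{P}_S)\b{y}=(\b{I}-\b{P}_S)\b{E}\b{x},\qquad\b{G}(\bar{\b{x}}-\b{x})_S=-\b{b}_S .
\]
By \eqref{eq:dom}, $\|\bar{\b{x}}-\b{x}\|_\infty\le\frac43\|\b{b}\|_\infty$, and so $\|\b{x}^{(0)}-\bar{\b{x}}\|_\infty\le2h\le C$. By the claim,
\begin{equation}\label{eq:linear}
(\b{x}^{(r+1)}-\bar{\b{x}})_S=(\b{I}-\eta\b{G})(\b{x}^{(r)}-\bar{\b{x}})_S .
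\end{equation}
The absolute row sums of $\b{I}-\eta\b{G}$ are at most $1-3\eta/4\le e^{-\eta/2}$. So \ref{h6} gives $\|\hat{\b{x}}-\bar{\b{x}}\|_\infty\le C\eps/(ms)$. As $C|S|\le\|\b{x}\|_1\le2Ds$, we obtain
\[
\|\b{A}(\hat{\b{x}}-\bar{\b{x}})\|\le\|\hat{\b{x}}-\bar{\b{x}}\|_1\le2D\eps/m,
\]
which is the bound on the residual. Lastly, $\|\hat{\b{x}}-\b{x}\|_\infty\le\frac83Ds\eps+2D\eps/m\le5Ds\eps$.
\end{proof}

\begin{remark}\label{rem:adaptive}
The lower bound on $\tau^{(r)}$ serves only to remove the entries off $S$. These have magnitude at most $\eta\big(\|\b{b}\|_\infty+(\mu/\sqrt n+2\eps)\|\b{d}\|_1\big)$, and $\|\b{b}\|_\infty\le\sqrt{hDs\eps}$ by \eqref{eq:dom}. The theorem therefore also holds for the rule
\[
\tau^{(r)}=\eta_x^{(r)}\big(a\sqrt{s\eps}+(\mu/\sqrt n+2\eps)\|\b{d}\|_1\big)\le C/2
\]
of \cite{RLH20}, with any constant $a>0$: choose $h<a^2/D$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:svd}]
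The vectors $\b{u}$ and $\b{v}$ vanish on the zero rows and columns of $\b{M}$. Delete those, and multiply the remaining rows and columns by the signs of $\b{u}^*$ and $\b{v}^*$. The resulting matrix $\b{M}_+$ has positive entries. By Fact~\ref{fact:la}, the top eigenvalue of $\b{M}_+\b{M}_+^\top$ is simple and has a positive eigenvector. Applying $\b{M}_+^\top$ shows that the matching right singular vector is positive too. Undoing the sign changes gives the asserted sign patterns.

Since $\sigma\b{u}\b{v}^\top$ is a best rank-one approximation of $\b{M}$,
\[
\sigma^*\sin\angle(\b{u},\b{u}^*)=\|(\b{I}-\b{u}\b{u}^\top)\b{M}^*\|_{\rm F}\le\|\b{M}^*-\sigma\b{u}\b{v}^\top\|_{\rm F}\le2\|\b{M}^*-\b{M}\|_{\rm F}\le2\gamma\sigma^* .
\]
The angle is acute because the sign patterns agree. Hence $\|\b{u}-\b{u}^*\|\le\sqrt2\sin\angle(\b{u},\b{u}^*)\le3\gamma$. Transposing gives the bound for $\b{v}$.
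\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Fix $i$ and write $\b{\Pi}=\b{\Pi}_i$. Let $\chi$ be the indicator that $\b{x}$ is good, and define
\[
\b{w}=\chi\,\sgn(x_i)\,(\b{I}-\b{P}_S)\b{E}\b{x}.
\]
The diagonal fibers give $L$ independent copies of $\b{w}$; call their average $\bar{\b{w}}$. If these fibers are all good, then $p=L$ and Lemma~\ref{lem:iht} gives
\begin{equation}\label{eq:e1}
\|\hat{\b{g}}_i-\bar{\b{w}}\|\le2D\eps/m=2Dq\eps/s .
\end{equation}

\emph{Mean.} Given $|\b{x}|$, both $\chi$ and $S$ are fixed, while the signs on $S$ are independent and uniform. Averaging over the signs gives $\EE\b{w}=\EE[\chi|x_i|(\b{I}-\b{P}_S)]\,\b{E}_i$. When $i\in S$ we have $\b{P}_S\b{A}_i=\b{A}_i$, and so $\b{I}-\b{P}_S=\b{\Pi}-\b{\Pi}\b{P}_S\b{\Pi}$. Since $\EE|x_i|=q\nu$,
\[
q\nu\,\b{\Pi}\b{E}_i-\EE\b{w}=\EE\big[(1-\chi)|x_i|\big]\,\b{\Pi}\b{E}_i+\EE\big[\chi|x_i|\,\b{\Pi}\b{P}_S\b{\Pi}\big]\,\b{E}_i .
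\]
By Lemma~\ref{lem:good}, $\Pr[\chi=0]\le\delta_t\le1/L$. Cauchy--Schwarz and \eqref{eq:basic} bound the first expectation by $\sqrt{q/L}=\cO(q/s)$. For the second, use $\chi\b{P}_S\preceq2\b{A}_S\b{A}_S^\top$ and $\b{\Pi}\b{A}_i=\b{0}$:
\[
\b{0}\preceq\EE\big[\chi|x_i|\,\b{\Pi}\b{P}_S\b{\Pi}\big]\preceq2\sum_{j\ne i}\EE\big[|x_i|1_{j\in S}\big]\,\b{\Pi}\b{A}_j\b{A}_j^\top\b{\Pi}=2q^2\nu\,\b{\Pi}\b{A}\b{A}^\top\b{\Pi}.
\]
The right side has norm at most $2q^2\Lambda^2=2cq/s$. Thus
\begin{equation}\label{eq:e2}
\|\EE\b{w}-q\nu\,\b{\Pi}\b{E}_i\|=\cO(q\eps/s).
\end{equation}

\emph{Fluctuation.} We have $\|\b{w}\|\le\chi\,\eps\|\b{x}\|_1\le2Ds\eps$. Averaging over the signs again,
\[
\EE\|\b{w}\|^2\le\EE\big[1_{i\in S}\|\b{E}\b{x}\|^2\big]=\sum_j\|\b{E}_j\|^2\,\EE\big[1_{i\in S}\,x_j^2\big]\le\eps^2(q+mq^2)\le2qs\eps^2 .
\]
Apply Fact~\ref{fact:bernstein} and use $1/L\le q/(\kappa s^3)$. With probability at least $1-2e^{-\ell}$,
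\begin{equation}\label{eq:e3}
\|\bar{\b{w}}-\EE\b{w}\|=\cO\big(\eps\sqrt{qs\ell/L}+s\eps\ell/L\big)=\cO\big(q\eps\sqrt\ell/s+q\eps\ell/s^2\big).
\end{equation}
Add \eqref{eq:e1}--\eqref{eq:e3}, recall that $\ell,s\ge1$, and take a union bound over $i$.
\end{proof}

\section{Additional Theoretical Results}\label{app:add}

\subsection{Standard results}

\begin{fact}[Vector Bernstein inequality; {\cite[Theorem~3.4]{P94}}]\label{fact:bernstein}
Let $\b{d}_1,\dots,\b{d}_L$ be independent mean-zero vectors in a Euclidean space, with $\|\b{d}_k\|\le a$ and $\sum_k\EE\|\b{d}_k\|^2\le b^2$. For $r\ge0$,
\[
\Pr\Big[\big\|\textstyle\sum_k\b{d}_k\big\|\ge r\Big]\le2\exp\Big(\frac ra-\big(\frac ra+\frac{b^2}{a^2}\big)\log\big(1+\frac{ra}{b^2}\big)\Big)\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).
\]
In particular, suppose $\|\b{w}\|\le H$ and $\EE\|\b{w}\|^2\le V$. The average of $L$ independent copies of $\b{w}$ is within $\sqrt{2V\ell/L}+4H\ell/(3L)$ of $\EE\b{w}$ with probability at least $1-2e^{-\ell}$.
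\end{fact}

\begin{fact}[Perron; Eckart--Young]\label{fact:la}
The largest eigenvalue of a symmetric matrix with positive entries is simple and has an eigenvector with positive entries. A top singular triple of any matrix gives a best rank-one approximation in Frobenius norm.
\end{fact}

\subsection{Why the four conventions are needed}\label{app:examples}

These examples play no part in the proof. Take $n$ large, $s=n^{1/3}$, a small angle $\phi=\Theta(1/\log n)$, and $J=K=\lceil ms^2\rceil$ unless stated otherwise. By \emph{Gaussian values} we mean a centered Gaussian conditioned on $|\xi|\ge1/2$, with its variance chosen so that $\EE\xi^2=1$. If $\b{A}$ has orthonormal columns, a coordinate kept by the first thresholding in \eqref{eq:iht} equals $(\b{A}^\top\b{y})_i$ in all later steps. For $n=4^k$, let $\b{H}=(\frac12\b{1}\b{1}^\top-\b{I}_4)^{\otimes k}$. This matrix is orthogonal, has entries $\pm1/\sqrt n$, and fixes $\b{1}$.

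\paragraph{(i) A correct column can move.} Use Gaussian values and $\b{A}^*=[\b{e}_1,\dots,\b{e}_{n-1}]$. Let $\b{A}^{(0)}$ differ only in its second column, $\b{a}=\cos\phi\,\b{e}_2+\sin\phi\,\b{e}_n$. A good fiber has residual $x_2(\cos\phi\,\b{a}-\b{e}_2)$, which is orthogonal to $\b{e}_1$. Since $Lq^2\to\infty$, with probability tending to one some diagonal fiber has $x_1x_2\ne0$, and then $\hat{\b{g}}_1\ne\b{0}$ almost surely. So column $1$ has zero error at $t=0$ and positive error at $t=1$.

\paragraph{(ii) A fixed $R$ leaves an error.} Use Gaussian values, $\b{A}^{(0)}=\b{A}^*=[\b{I},\b{H}]$, and a constant step $\eta\le1/2$. For a good fiber, \eqref{eq:linear} gives $(\hat{\b{x}}-\b{x})_S=(\b{I}-\eta\b{G})^R(\b{G}-\b{I})\b{x}_S$. This is almost surely non-zero when $S$ meets both blocks. The printed error bound is zero here.

\paragraph{(iii) Fibers and rounds must be counted.} Use Gaussian values and $\b{A}^*=\b{I}$. Let $\b{A}^{(0)}$ be the rotation by $\phi$ in the first two coordinates. A fiber with $x_1=0$ and $|x_2|\ge1/\sin\phi$ gets $\hat x_1\ne0$, and such a fiber has probability $e^{-\cO(\log^2n)}$. Assumption A.4 permits $J=K=\lceil e^{\log^3n}\rceil$. Support recovery then fails in round $0$ with probability tending to one.

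For the rounds, use values $\pm1$ and $\b{A}^*=[\b{I},\b{H}]$. In each round, independently, $\b{x}_{(11)}=(\b{1},-\b{1})$ with probability $(q/2)^m>0$. That fiber is zero and is decoded as zero. So almost surely some round has the wrong support.

\paragraph{(iv) The columns must be normalized.} Use $\b{A}^*=\b{I}$ and the rotation from (iii), with values $\pm1$ and $\alpha=1$. In round $0$,
\[
\b{M}^{(1)}=\cos\phi\,\b{B}^*_1\b{C}_1^{*\top}+\sin\phi\,\b{B}^*_2\b{z}^\top,
\]
where $\b{z}$ is $\b{C}^*_2$ restricted to the support of $\b{C}^*_1$. Fix $K$ and let $J\to\infty$. The vectors $\b{B}^*_1/\sqrt J$ and $\b{B}^*_2/\sqrt J$ become orthonormal. In that basis, $\b{M}^{(1)}\b{M}^{(1)\top}/J$ tends to a $2\times2$ matrix with off-diagonal entry $\cos\phi\sin\phi\,\langle\b{C}^*_1,\b{C}^*_2\rangle$. This is non-zero with high probability, since $Kq^2$ is large. The angle between $\hat{\b{B}}_1$ and $\b{B}^*_1$ then has a positive limit, while both norms diverge. Rescaling one of the two vectors to fit the other therefore gives no bound that is independent of $J$.

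\end{document}
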